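# Variable versus Constant Majorant Metrics: The Exact Gain on Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the Block Coordinate Variable Metric Forward-Backward algorithm lets both the Majorize-Minimize metric and the updated block change at every iteration. We determine how much this freedom can gain over the best constant metric. Consider a strongly convex quadratic function, a stepsize $\gamma\in(0,2)$, and majorant metrics which are block diagonal on fixed cells of size at most $d$. Let $\kappa$ be the smallest condition number that one such metric can achieve. We show that every problem of this kind has a starting point from which any choice of metrics and blocks needs at least
$$\frac{2-\gamma}{\gamma}\,\frac{1-\varepsilon}{1+\varepsilon}\,\frac{\kappa}{C_d},\qquad C_d=2\,\frac{\Gamma(d/2+1)^2}{\Gamma((d+1)/2)^2},$$
iterations to reach relative error $\varepsilon$ in the energy norm. For diagonal metrics, $C_1=\pi/2$. The coefficient of $\kappa$ is optimal for every $d$, $\gamma$ and $\varepsilon$. When the metrics must be chosen independently of the starting point, the same statements hold with $1$ in place of $C_d$. For cells of any size, order $\sqrt\kappa$ iterations are necessary, and this order is attained on suitable problems. The lower bound extends locally to nondegenerate minimizers of a class of nonconvex composite problems, which includes smoothed phase retrieval with an $\ell_1$ penalty.

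## 1 Introduction

Consider the problem
$$\underset{x\in\mathbb R^N}{\text{minimize}}\quad G(x):=F(x)+R(x), \tag{1}$$
where $F$ is differentiable and $R$ is a sum of proper lower semicontinuous convex functions of the individual coordinates. For a stepsize $\gamma\in(0,2)$, the *Block Coordinate Variable Metric Forward-Backward* (BC-VMFB) algorithm of Chouzenoux, Pesquet and Repetti [6] can be written as
$$
\begin{aligned}
&\text{Let }x_0\in\operatorname{dom}R.\quad\text{For }\ell=0,1,\dots\\
&\quad\left|\begin{aligned}
&\text{choose a block }\mathbb J_\ell\subset\{1,\dots,N\}\text{ and a metric }A_\ell\text{ on }\mathbb J_\ell,\\
&\delta_\ell=\underset{\operatorname{supp}\delta\subset\mathbb J_\ell}{\operatorname{argmin}}\ R(x_\ell+\delta)+\langle\nabla F(x_\ell),\delta\rangle+\tfrac1{2\gamma}\|\delta\|_{A_\ell}^2,\\
&x_{\ell+1}=x_\ell+\delta_\ell .
\end{aligned}\right.
\end{aligned}\tag{2}
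$$
The metric $A_\ell$ is a symmetric positive definite (SPD) matrix subject to the *majorization condition*
$$F(x_\ell+\delta)\le F(x_\ell)+\langle\nabla F(x_\ell),\delta\rangle+\tfrac12\|\delta\|^2_{A_\ell} \tag{3}$$
for every $\delta$ supported on $\mathbb J_\ell$ with $x_\ell+\delta\in\operatorname{dom}R$. In [6], the blocks come from a fixed partition and follow an essentially cyclic rule. No rule is imposed here, so that (2) covers the full updates of [5] as well as the cyclic scalar steps of [3]. To keep the iterations cheap, metrics are usually diagonal, or block diagonal on small groups of coordinates. We call these groups *cells*, to distinguish them from the updated blocks.

Although the theory in [6] allows $A_\ell$ to depend on $x_\ell$, the metrics used in its phase retrieval experiment are all extracted from one diagonal matrix, computed from the quadratic part of $F$. Yet even a quadratic function has, in general, a continuum of minimal diagonal majorants, and one could pick at each iteration the one which suits the current point. How much faster could the algorithm then be?

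The best *constant* diagonal metric is a classical object [7, 19], and its computation has been studied in [11, 17]. Its condition number $\kappa$ is now used as a benchmark for adaptive methods. Multidimensional backtracking achieves the corresponding rate up to a factor $\sqrt{2N}$ [13], and online scaling achieves it asymptotically [9]. These are upper bounds, and they leave open whether adaptive majorants could do much better than the benchmark. Indeed, it is shown in [13] that, at a given point, the best constant metric may make $N$ times less progress than another valid one. Likewise, the guaranteed rate of greedy coordinate descent can be up to $N$ times that of uniform sampling [15]. Lower bounds such as those of [2, 20] concern stationary iterations on specially chosen matrices. We know of no earlier dimension-free lower bound in terms of $\kappa$ which holds for every matrix and every adaptive choice of majorants. Some condition like (3) is needed for such a bound, since varying scalar steps already achieve a $\sqrt\kappa$ rate when they may violate it [21].

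In this paper, we answer the question for strongly convex quadratic $F$ and $R=0$. Let $n^{\rm a}_\varepsilon(H)$ be the number of iterations that the best adaptive strategy needs, from the worst starting point, to reach relative error $\varepsilon$ when the Hessian is $H$. For cells of size at most $d$, we prove that
$$\inf_H\ \frac{n_\varepsilon^{\rm a}(H)}{\kappa(H)}=\frac{2-\gamma}{\gamma}\cdot\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac1{C_d},\qquad C_1=\frac\pi2,\quad C_2=\frac8\pi,\quad d\le C_d\le d+1. \tag{4}$$
For diagonal metrics and fixed $(\gamma,\varepsilon)$, the number $\kappa(H)$ therefore gives the complexity of each individual problem, up to a factor independent of $H$ and $N$. Large cells behave differently: adaptivity can then reduce $\kappa$ to order $\sqrt\kappa$, but not further. Formula (4) also shows that varying the metric can remove the factor $\ln(1/\varepsilon)$ of the constant-metric rate.

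The lower bound adapts two known arguments. One is the Gaussian rounding behind the little Grothendieck inequality [14, 18], with the vector normalization of [4]; our $C_d$ is $d$ divided by the approximation ratio of [4]. The other is the proof by O'Donnell and Venkateswaran [16] of Gao's quantum union bound [8], where an inequality equivalent to Lemma 3.2 below appears for orthogonal projections. Most of the work lies in constructing matrices for which both arguments are tight at once.

Section 2 sets up the framework. Section 3 proves the lower bounds and their optimality. Section 4 gives a local version for composite problems and applies it to the phase retrieval model of [6].

## 2 Framework

### 2.1 Analysis background

For a positive semidefinite matrix $A$, we write $\|x\|_A:=\langle x,Ax\rangle^{1/2}$. The principal submatrix and the subvector with indices in $\mathbb J$ are denoted by $A_{\mathbb J}$ and $x^{(\mathbb J)}$. A matrix defined on $\mathbb J$ is extended by zero when needed. Throughout,
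$$\beta:=(2-\gamma)/\gamma .$$

Let $\chi_k=\sqrt2\,\Gamma((k+1)/2)/\Gamma(k/2)$ be the mean norm of a standard Gaussian vector of $\mathbb R^k$. Since $\chi_k\chi_{k+1}=k$, we can set
$$C_d:=d^2/\chi_d^2=\chi_{d+1}^2. \tag{5}$$
The inequality $\chi_k^2\le k$ gives $d\le C_d\le d+1$. In particular, $\chi_k^2/k\to1$.

Let $\mathcal G_k$ be the group of $k\times k$ signed permutation matrices, and let $\operatorname{Av}_U$ denote the average over this group. For every $X\in\mathbb R^{k\times k}$,
$$\operatorname{Av}_U U=0,\qquad \operatorname{Av}_U UXU^\top=\operatorname{Av}_U U^\top XU=\frac{\operatorname{tr}X}{k}\,\mathbf I_k. \tag{6}$$

### 2.2 Assumptions

Fix a partition of $\{1,\dots,N\}$ into cells of size at most $d$. A symmetric matrix is *structured* if it is block diagonal with respect to the cells. We write $g^{(i)}$ and $X_{ii}$ for the part of a vector $g$ and the diagonal block of a matrix $X$ associated with cell $i$.

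**Assumption 2.1.** *For every $\ell$, $\mathbb J_\ell$ is a union of cells and $A_\ell$ is a structured SPD matrix on $\mathbb J_\ell$ satisfying (3).*

Variable stepsizes $\gamma_\ell\in(0,\gamma]$ are covered, by replacing $A_\ell$ with $(\gamma/\gamma_\ell)A_\ell$.

**Definition 2.1.** *For SPD matrices $H\preceq B$, let*
$$\mathcal P(B):=\{P\text{ structured}:\ 0\preceq P\preceq B^{-1}\},$$
$$\kappa(H,B):=\min\{\kappa:\ B\preceq A\preceq\kappa H\text{ for some structured }A\},$$
*and $\kappa(H):=\kappa(H,H)$.*

The set $\mathcal P(B)$ is convex and compact. A structured $P\succeq0$ belongs to it if and only if $P^{1/2}BP^{1/2}\preceq\mathbf I$. Taking $P=A^{-1}$, we get
$$\kappa(H,B)^{-1}=\max_{P\in\mathcal P(B)}\lambda_{\min}(H^{1/2}PH^{1/2}). \tag{7}$$
The case $B\ne H$ will be applied only in Section 4.

### 2.3 Iteration counts

Until Section 4, $R=0$ and $F=\frac12\|\cdot\|_H^2$ with $H$ SPD, the minimizer being translated to the origin. Condition (3) then reads $A_\ell\succeq H_{\mathbb J_\ell}$. With $P_\ell$ equal to $A_\ell^{-1}$ extended by zero, Algorithm (2) becomes
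$$x_{\ell+1}=(\mathbf I-\gamma P_\ell H)x_\ell,\qquad P_\ell\in\mathcal P(H). \tag{8}$$

**Definition 2.2.** *Let $\varepsilon\in(0,1)$. The* adaptive count *$n^{\rm a}_\varepsilon(H)$ is the least $n$ such that, for every $x_0\neq0$, some $P_0,\dots,P_{n-1}\in\mathcal P(H)$ give $\|x_n\|_H<\varepsilon\|x_0\|_H$. The* prescribed count *$n^{\rm p}_\varepsilon(H)$ is defined in the same way with matrices independent of $x_0$. For the* constant count *$n^{\rm c}_\varepsilon(H)$, these matrices must in addition be equal.*

**Remark 2.1.**

(i) Let $P^\star\succ0$ attain the maximum in (7) for $B=H$. Any $P_\ell$ can be replaced by $(1-\eta)P_\ell+\eta P^\star$ with $\eta>0$ small, which is the inverse of an admissible metric. So the counts are unchanged if only actual instances of (2) are allowed.

(ii) Using $P^\star/\max\{1,\gamma\}$ at every iteration gives
$$n^{\rm a}_\varepsilon(H)\le n^{\rm p}_\varepsilon(H)\le n^{\rm c}_\varepsilon(H)\le\Big\lceil\frac{\kappa(H)\ln(1/\varepsilon)}{\min\{1,\gamma\}}\Big\rceil .$$
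If $\gamma\le1$, then by (7), $n^{\rm c}_\varepsilon(H)$ is the least $n$ such that $(1-\gamma/\kappa(H))^n<\varepsilon$.

## 3 Complexity Analysis

### 3.1 Descent properties

**Lemma 3.1.** *For every $P\in\mathcal P(H)$ and $x\in\mathbb R^N$,*
$$\|(\mathbf I-\gamma PH)x\|_H^2\le\|x\|_H^2-\gamma(2-\gamma)\|Hx\|_P^2 .$$
*In particular, each iteration (8) is a nonexpansive linear map for $\|\cdot\|_H$.*

*Proof.* Expand the square and use $PHP\preceq P$. $\square$

**Lemma 3.2.** *Let $P_0,\dots,P_{n-1}\in\mathcal P(H)$ be deterministic. Let $x_0$ be a random vector, possibly constant, such that $\mathbb E\|x_0\|_H^2=1$ and $\mathbb E\|Hx_0\|_{P_\ell}^2\le q$ for every $\ell<n$. Then $a:=(\mathbb E\|x_n\|_H^2)^{1/2}$ satisfies*
$$nq\ge\beta\,\frac{1-a}{1+a}.$$

*Proof.* Set $s_\ell:=(\mathbb E\|Hx_\ell\|_{P_\ell}^2)^{1/2}$. By Lemma 3.1, $\gamma(2-\gamma)\sum_{\ell<n}s_\ell^2\le1-a^2$. Repeated use of the Cauchy-Schwarz inequality gives
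$$1-a\le\mathbb E\langle Hx_0,x_0-x_n\rangle=\gamma\sum_{\ell<n}\mathbb E\langle Hx_0,P_\ell Hx_\ell\rangle\le\gamma\sqrt q\sum_{\ell<n}s_\ell\le\Big(\frac{nq}{\beta}(1-a^2)\Big)^{1/2}.$$
If $a<1$, square and divide by $1-a^2$. The case $a=1$ is trivial. $\square$

### 3.2 Lower bound

We now look for one starting point at which all admissible metrics are slow. Duality provides a random point with this property, and rounding makes it deterministic.

**Lemma 3.3.** *Let $\mathcal Q$ be a nonempty compact convex set of structured positive semidefinite matrices, and let $\lambda:=\max_{P\in\mathcal Q}\lambda_{\min}(H^{1/2}PH^{1/2})$.*

(i) *There is a random vector $x$ with $\mathbb E\|x\|_H^2=1$ and $\mathbb E\|Hx\|_P^2\le\lambda$ for every $P\in\mathcal Q$.*

(ii) *There is $v\in\mathbb R^N$ with $\|v\|_H=1$ and $\|Hv\|_P^2\le C_d\lambda$ for every $P\in\mathcal Q$.*

*Proof.* The number $\lambda_{\min}(H^{1/2}PH^{1/2})$ is the minimum of $\operatorname{tr}(PX)$ over $\{X\succeq0:\operatorname{tr}(H^{-1}X)=1\}$. By the minimax theorem, some $X$ in this set satisfies $\operatorname{tr}(PX)\le\lambda$ for every $P\in\mathcal Q$. Write $X=ZZ^\top$ with $Z\in\mathbb R^{N\times N'}$ and $N'\ge d$, and let $\xi$ be a standard Gaussian vector of $\mathbb R^{N'}$. Then $x=H^{-1}Z\xi$ satisfies (i).

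The rows of $Z$ in cell $i$ form a matrix $Z_i$ of rank at most $d$. Hence $Z_i=L_iQ_i$, where $Q_i\in\mathbb R^{d\times N'}$ and $Q_iQ_i^\top=\mathbf I_d$. Define, almost surely,
$$g^{(i)}:=L_i\,\frac{Q_i\xi}{\|Q_i\xi\|}.$$
We have $g^{(i)}(g^{(i)})^\top\preceq L_iL_i^\top=X_{ii}$. As the elements of $\mathcal Q$ are structured, each realization of $g$ satisfies
$$(\forall P\in\mathcal Q)\qquad\|g\|_P^2\le\operatorname{tr}(PX)\le\lambda. \tag{9}$$
The vector $Q_i\xi$ is standard Gaussian and independent of $\xi-Q_i^\top Q_i\xi$. By rotational invariance, $\mathbb E[g^{(i)}\xi^\top]=(\chi_d/d)L_iQ_i$, that is, $\mathbb E[g\xi^\top]=C_d^{-1/2}Z$. Therefore
$$0\preceq\mathbb E\big[(g-C_d^{-1/2}Z\xi)(g-C_d^{-1/2}Z\xi)^\top\big]=\mathbb E[gg^\top]-C_d^{-1}X,$$
and $\mathbb E\|g\|_{H^{-1}}^2\ge1/C_d$. Choose a realization with $\|g\|^2_{H^{-1}}\ge1/C_d$. By (9), $v=H^{-1}g/\|g\|_{H^{-1}}$ satisfies (ii). $\square$

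The next result adds a bound independent of $d$. Its proof is related to the observation of [11] that Jacobi scaling at most squares the optimal condition number.

**Proposition 3.1.** *Let $H\preceq B$ be SPD and let $\kappa=\kappa(H,B)$. There exists $v$ with $\|v\|_H=1$ such that*
$$(\forall P\in\mathcal P(B))\qquad\|Hv\|_P^2\le\frac{\min\{C_d,\sqrt\kappa\}}{\kappa}.$$

*Proof.* Let $q:=\min_{g\ne0}\max_{P\in\mathcal P(B)}\|g\|_P^2/\|g\|_{H^{-1}}^2$. Lemma 3.3(ii) and (7) give $q\le C_d/\kappa$, so it remains to prove that $q^2\le1/\kappa$.

Let $D$ be the structured matrix with blocks $B_{ii}$. Every $P\in\mathcal P(B)$ satisfies $P_{ii}^{1/2}B_{ii}P_{ii}^{1/2}\preceq\mathbf I$, hence $P\preceq D^{-1}$. Set $\lambda_-=\lambda_{\min}(D^{-1}H)$ and $\lambda_+=\lambda_{\max}(D^{-1}B)$. The metric $\lambda_+D$ shows that $\kappa\le\lambda_+/\lambda_-$.

If $Hx=\lambda_-Dx$ with $x\neq0$, then $g=Dx$ satisfies $\|g\|^2_{D^{-1}}=\lambda_-\|g\|^2_{H^{-1}}$. Thus $q\le\lambda_-$.

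Similarly, some $g\ne0$ satisfies $\|g\|^2_{D^{-1}}=\lambda_+\|g\|^2_{B^{-1}}$. Multiply its cells by independent uniform signs to obtain $\tilde g$. For every $P\in\mathcal P(B)$, we have $\|\tilde g\|_P^2=\|g\|_P^2\le\|g\|_{D^{-1}}^2/\lambda_+$. Since $H^{-1}\succeq B^{-1}$ and $(B^{-1})_{ii}\succeq(B_{ii})^{-1}$, we also have $\mathbb E\|\tilde g\|^2_{H^{-1}}\ge\|g\|^2_{D^{-1}}$. Hence $q\le1/\lambda_+$, and $q^2\le\lambda_-/\lambda_+\le1/\kappa$. $\square$

**Theorem 3.1.** *Let $H$ be SPD, let the cells have size at most $d$, and let $\kappa=\kappa(H)$. For every $\gamma\in(0,2)$ and $\varepsilon\in(0,1)$,*
$$n^{\rm a}_\varepsilon(H)\ge\beta\,\frac{1-\varepsilon}{1+\varepsilon}\,\max\Big\{\frac{\kappa}{C_d},\sqrt\kappa\Big\},\qquad n^{\rm p}_\varepsilon(H)\ge\beta\,\frac{1-\varepsilon}{1+\varepsilon}\,\kappa .$$
*The first bound is witnessed by a starting point independent of $\gamma$ and $\varepsilon$.*

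*Proof.* For the first bound, apply Lemma 3.2 to the vector $v$ of Proposition 3.1 with $B=H$. Its hypothesis holds for every sequence in $\mathcal P(H)$, including those chosen with knowledge of $v$. For the second bound, apply Lemma 3.2 to the random vector of Lemma 3.3(i) with $\mathcal Q=\mathcal P(H)$. $\square$

A block iteration is cheaper than a full one. The following variant compares methods which all update a single block per iteration, as in [6]. Its benchmark is the best random rule, in the spirit of [10].

**Corollary 3.1.** *Fix a partition of the coordinates into $J$ blocks, each a union of cells. Let $\mathcal Q$ be the convex hull of the elements of $\mathcal P(H)$ supported on one block, and define $\lambda$ as in Lemma 3.3.*

(i) *There are constant metrics on the $J$ blocks and fixed probabilities for which independent sampling of the blocks gives $\mathbb E\|x_n\|_H^2\le(1-\gamma(2-\gamma)\lambda)^n\|x_0\|_H^2$.*

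(ii) *From some starting point, every run which satisfies Assumption 2.1 and updates one block per iteration needs at least $\frac{\beta}{C_d\lambda}\frac{1-\varepsilon}{1+\varepsilon}$ iterations to reach relative error $\varepsilon$.*

*Proof.* A maximizer defining $\lambda>0$ has the form $\sum_jp_jP^j$, where $(p_j)$ is a probability vector and $P^j\in\mathcal P(H)$ is supported and invertible on block $j$. Taking expectations in Lemma 3.1 gives (i). Lemmas 3.3(ii) and 3.2 give (ii). $\square$

### 3.3 Acceleration with large cells

The order of the adaptive bound in Theorem 3.1 is attained for every pair $(d,\kappa)$, by an explicit rule.

**Theorem 3.2.** *Let $d\ge1$, $\kappa\ge1$ and $k=\min\{d,\lfloor\sqrt\kappa\rfloor\}$. There exist cells of size $k$, an SPD matrix $H$ with $\kappa(H)=\kappa$, and a rule selecting an admissible metric from the current gradient, such that, for every $x_0$,*
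$$\|x_{\ell+1}\|_H^2\le\Big(1-\frac{\gamma(2-\gamma)k}{3\kappa}\Big)\|x_\ell\|_H^2 .$$

*Proof.* We work in $(\mathbb R^k)^{\mathcal G_k}$, with one cell for each $U\in\mathcal G_k$. We use the scalar product $\operatorname{Av}_U\langle x_U,x'_U\rangle$; this normalization affects neither (8) nor $\kappa(H)$. Let $Sx=\operatorname{Av}_Ux_U$ and $Kx=\operatorname{Av}_UUx_U$. Then $SS^*=KK^*=\mathbf I_k$ and, by (6), $KS^*=0$. Set
$$H:=\kappa^{-1}S^*S+K^*K+k^{-1}(\mathbf I-S^*S-K^*K).$$
The spectrum of $H$ lies in $[1/\kappa,1]$, so $\kappa(H)\le\kappa$ and $\mathbf I\in\mathcal P(H)$. The projectors $S^*S$ and $K^*K$ have the same diagonal blocks. If $A$ is structured and $H\preceq A\preceq\kappa'H$, it follows that
$$k\le\operatorname{tr}(AK^*K)=\operatorname{tr}(AS^*S)\le\kappa'k/\kappa .$$
Hence $\kappa(H)=\kappa$.

Given $g=Hx_\ell$, choose a unit vector $e$ with $Sg\in\mathbb Re$, and let $\Pi_e$ be the structured projector whose blocks all equal $ee^\top$. By (6), $K\Pi_eK^*=\mathbf I_k/k$. Since $H\preceq k^{-1}\mathbf I+K^*K$, we get $\|\Pi_eH\Pi_e\|\le2/k$, so $\frac k2\Pi_e\in\mathcal P(H)$. By convexity, $P:=\frac13(\mathbf I+k\Pi_e)\in\mathcal P(H)$. Finally, $\|Sg\|^2\le\|\Pi_eg\|^2$ and $k^2\le\kappa$, which yields
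$$\|x_\ell\|_H^2=\|g\|_{H^{-1}}^2\le k\|g\|^2+\kappa\|Sg\|^2\le\frac{3\kappa}{k}\|g\|_P^2 .$$
Take $A_\ell=P^{-1}$ and apply Lemma 3.1. $\square$

For $d\ge\sqrt\kappa$ and fixed $\gamma$, this problem is solved in $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations without extrapolation. By Theorem 3.1, every prescribed sequence of metrics needs order $\kappa$ iterations merely to halve the worst-case error.

### 3.4 Optimality of the constants

Near-equality in Lemma 3.2 requires the component of $x_\ell$ along $x_0$ and the energy $\|x_\ell\|_H^2$ both to decrease linearly in $\ell$. The energy of that component is quadratic in $\ell$, so the surplus released early must be stored and spent later. We will store it in a rapidly rotating vector $w$. Averaging over $\mathcal G_d$ will prevent constant metrics from profiting from this extra variable.

Near-equality in Lemma 3.3 comes from the following subspaces, modeled on the classical extremal example for the little Grothendieck inequality (see [1]). For a finite set $\Omega$ and $u\in(\mathbb R^d)^\Omega$, write $\|u\|_1:=\sum_\omega\|u_\omega\|$.

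**Lemma 3.4.** *For every $c>d/C_d$, there exist a finite set $\Omega$ and a nonzero subspace $V\subset(\mathbb R^d)^\Omega$, with orthogonal projector $\Pi$, such that*
$$(\forall\omega\in\Omega)\quad\Pi_{\omega\omega}=\frac{\dim V}{d|\Omega|}\mathbf I_d,\qquad\quad(\forall u\in V)\quad\|u\|_1^2\le c\,|\Omega|\,\|u\|^2. \tag{10}$$

*Proof.* Since $d/C_d=\chi_d^2/d$, we can choose $k\ge d$ with $\chi_d/\chi_k<\sqrt{cd/k}$. Let $Q$ be uniformly distributed among the $d\times k$ matrices with orthonormal rows. Invariance gives $\mathbb E\|Qz\|=(\chi_d/\chi_k)\|z\|$. The maps $z\mapsto\|Qz\|$ are 1-Lipschitz, so the law of large numbers on a finite net of the sphere yields $Q_1,\dots,Q_p$ such that
$$(\forall z\in\mathbb R^k)\qquad\frac1p\sum_j\|Q_jz\|\le\sqrt{cd/k}\,\|z\| .$$
Let $\Omega=\{1,\dots,p\}\times\mathcal G_k$, $Q_{(j,U)}=Q_jU$ and $V=\{(Q_\omega z)_\omega:z\in\mathbb R^k\}$. By (6), $\sum_\omega Q_\omega^\top Q_\omega=(d|\Omega|/k)\mathbf I_k$. Hence $\dim V=k$ and $\Pi_{\omega\omega}=\frac{k}{d|\Omega|}Q_\omega Q_\omega^\top=\frac{k}{d|\Omega|}\mathbf I_d$. For $u=(Q_\omega z)_\omega$, we get $\|u\|_1^2\le|\Omega|^2(cd/k)\|z\|^2=c|\Omega|\|u\|^2$. $\square$

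**Construction of the Hessian.** Fix $(\Omega,V,c)$ satisfying (10), and fix $\beta'>\beta$ and $\Lambda>1$. Set
$$M_0:=\Pi+\Lambda(\mathbf I-\Pi),\qquad\Phi(u):=\|u\|_{M_0}^2 .$$
Let $m\ge4$ be a power of two. The symbols $o$ and $O$ refer to the limit $m\to\infty$, all other data being fixed. Put
$$\mu:=m^{-1/2},\qquad n_m:=m/\mu=m^{3/2},\qquad\zeta:=\exp(2\pi\mathrm i/m).$$

Let $\mathcal Y=(\mathbb R^d)^{\Omega\times\mathbb Z_m}$, whose indices $(\omega,t)$ we call *sites*. For $u\in(\mathbb R^d)^\Omega$, define $\overline u\in\mathcal Y$ by $\overline u_{\omega,t}=u_\omega/\sqrt{\mu m}$. The orthogonal projector $\overline\Pi$ onto $\{\overline u:u\in V\}$ averages over $t$ and then applies $\Pi$. Viewing $\mathbb C^d$ as a real Euclidean space, set
$$Wy:=\sum_{\omega,t}\zeta^ty_{\omega,t}\in\mathbb C^d,\qquad M:=\mu\big(\overline\Pi+\Lambda(\mathbf I-\overline\Pi)\big),\qquad H_0:=W^*W+M,$$
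and let $E(y):=\|y\|^2_{H_0}$. For every $u\in(\mathbb R^d)^\Omega$,
$$W\overline u=0,\qquad E(\overline u)=\Phi(u),\qquad(M\overline u)_{\omega,t}=n_m^{-1/2}(M_0u)_\omega. \tag{11}$$

The optimization space is $\mathcal Y^{\mathcal G_d}$, with scalar product $\operatorname{Av}_U\langle x_U,x_U'\rangle$. It has one cell of size $d$ for each triple $(U,\omega,t)$, so $N=dm|\Omega||\mathcal G_d|$. Define
$$Sx:=\operatorname{Av}_Ux_U\in\mathcal Y,\qquad Kx:=\operatorname{Av}_UU\sum_{\omega,t}x_{U,\omega,t}\in\mathbb R^d,$$
$$H:=S^*H_0S+\mu\Lambda(\mathbf I-S^*S)+d\,K^*K. \tag{12}$$
The map $S^*$ is an isometry and $KS^*=0$. Thus $HS^*=S^*H_0$ and $\|S^*y\|_H^2=E(y)$.

An *elementary move* is a pair $y,y'\in\mathcal Y$ which differ at exactly one site and satisfy
$$E(y)-E(y')\ge\beta'\|y'-y\|^2. \tag{13}$$

**Lemma 3.5.** *Let $\widehat V:=\{S^*\overline u:u\in V\}$. For $m$ large enough, the following hold.*

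(i) *$H=\mu\mathbf I$ on $\widehat V$, $H\succeq\mu\Lambda\mathbf I$ on $\widehat V^\perp$, and $\|H\|\le3dm|\Omega|$.*

(ii) *$\kappa(H)\ge d|\Omega|\,n_m$.*

(iii) *For each elementary move $(y,y')$, there is $P\in\mathcal P(H)$ with $S^*y'=(\mathbf I-\gamma PH)S^*y$.*

*Proof.* (i) If $\widehat\Pi$ is the projector onto $\widehat V$, then
$$H=S^*W^*WS+d\,K^*K+\mu\big(\widehat\Pi+\Lambda(\mathbf I-\widehat\Pi)\big). \tag{14}$$
The first two terms vanish on $\widehat V$. Moreover, $\|W\|^2\le m|\Omega|$, $\|K\|^2=m|\Omega|$ and $\mu\Lambda\to0$.

(ii) Let $P$ be structured with $H^{-1}/\kappa(H)\preceq P\preceq H^{-1}$. From $dK^*K\preceq H$ we get $dKPK^*\preceq\mathbf I_d$. Since $\operatorname{tr}(KPK^*)=\operatorname{tr}P/|\mathcal G_d|$, this gives $\operatorname{tr}P\le|\mathcal G_d|$. By (10), the diagonal blocks of $\widehat\Pi$ all equal $(\dim V/N)\mathbf I_d$. Hence
$$\frac{\dim V}{\mu\,\kappa(H)}\le\operatorname{tr}(P\widehat\Pi)=\frac{\dim V}{N}\operatorname{tr}P\le\frac{\dim V}{dm|\Omega|}.$$

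(iii) Let $(\omega,t)$ be the modified site, $\delta\in\mathbb R^d$ its increment, and $g=(H_0y)_{\omega,t}$. As $W$ is isometric on each site, $E(y)-E(y')\le-2\langle g,\delta\rangle-\|\delta\|^2$. By (13), $-2\langle g,\delta\rangle\ge(1+\beta')\|\delta\|^2$. Since $2/\gamma=1+\beta$, the matrix $P^\circ:=\delta\delta^\top/(-\gamma\langle g,\delta\rangle)\succeq0$ satisfies
$$-\gamma P^\circ g=\delta,\qquad\operatorname{tr}P^\circ\le\frac{1+\beta}{1+\beta'}<1 .$$
Let $P$ equal $P^\circ$ on the cells $(U,\omega,t)$, $U\in\mathcal G_d$, and zero elsewhere. It produces the required step.

To check admissibility, note that $P$ commutes with $S^*S$. The operator $P^{1/2}S^*W^*WSP^{1/2}$ has range in $\operatorname{ran}S^*$ and norm $\|P^\circ\|=\operatorname{tr}P^\circ$. The operator $dP^{1/2}K^*KP^{1/2}$ has range in $\ker S$, and by (6) its norm is $d\|\operatorname{Av}_UUP^\circ U^\top\|=\operatorname{tr}P^\circ$. These ranges are orthogonal, so (14) gives
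$$\|P^{1/2}HP^{1/2}\|\le(1+\mu\Lambda)\frac{1+\beta}{1+\beta'}\le1$$
for large $m$, uniformly over the moves. $\square$

**Limit dynamics.** Fix $\omega_0\in\Omega$. For $u\in(\mathbb R^d)^\Omega$ and $w\in\mathbb R^d$, let $[u,w]\in\mathcal Y$ be obtained from $\overline u$ by adding $w$ at site $(\omega_0,0)$. By (11) and $\|M\|\le\mu\Lambda$,
$$W[u,w]=w,\qquad E([u,w])=\Phi(u)+\|w\|^2+o(1). \tag{15}$$

**Definition 3.1.** *We write $(u,w)\xrightarrow{T}(u',w')$ if, for every $\eta>0$ and all sufficiently large $m$, some sequence of at most $(T+\eta)n_m$ iterations (8) sends $S^*[u,w]$ to within $\|\cdot\|_H$-distance $\eta$ of $S^*[u',w']$.*

Because the iterations are nonexpansive, these relations can be concatenated, and their times add. By nonexpansiveness and (15), they are also preserved under limits of $(u,w,u',w',T)$.

The first relation turns $w$ at no cost. It uses the familiar fact that many small steps can rotate a vector with little loss of norm, as in the theory of products of projections [12].

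**Lemma 3.6.** *If $\|w\|=\|w'\|$ and $\langle w,w'\rangle\ge0$, then $(u,w)\xrightarrow{0}(u,w')$.*

*Proof.* Assume $w\ne w'$. For an integer $p$, let $O$ be the rotation in their plane, of angle at most $\pi/(2p)$, such that $O^pw=w'$. Set $w_j=(1-p^{-3/2})^jO^jw$. Then
$$\|w_j\|^2-\|w_{j+1}\|^2\ge p^{-3/2}\|w_j\|^2,\qquad\|w_{j+1}-w_j\|^2\le9p^{-2}\|w_j\|^2 .$$
Fix $p$ with $\sqrt p>9\beta'$. By (15), the $p$ pairs $([u,w_j],[u,w_{j+1}])$ are elementary moves for large $m$. Thus $(u,w)\xrightarrow0(u,w_p)$, and $w_p\to w'$ as $p\to\infty$. $\square$

The second relation moves one component of $u$ while exchanging energy with $w$.

**Lemma 3.7.** *Let $\omega\in\Omega$ and let $e\in\mathbb R^d$ be a unit vector. For $s\in[0,h]$, let $u(s)$ be obtained from $u(0)$ by adding $se$ to component $\omega$. Let $r$ be a positive $C^1$ function on $[0,h]$ and let $\sigma>0$ satisfy*
$$(\forall s\in[0,h])\qquad-\frac{\mathrm d}{\mathrm ds}\big(\Phi(u(s))+r(s)^2\big)>\beta'\sigma. \tag{16}$$
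*Then, for either choice of sign, $(u(0),\pm r(0)e)\xrightarrow{h/\sigma}(u(h),\pm r(h)e)$.*

*Proof.* We first treat a positive affine function $r(s)=r_0+bs$, under the hypothesis that, for some $\vartheta>0$,
$$(\forall s\in[0,h])\qquad-\frac{\mathrm d}{\mathrm ds}\big(\Phi(u(s))+r(s)^2\big)>\beta'\vartheta\,r(s). \tag{17}$$
We prove the relation with time $T=\int_0^h\mathrm ds/(\vartheta r(s))$. Let $s(\cdot)$ solve $\dot s=\vartheta r(s)$, $s(0)=0$. Then $s(T)=h$ and $r(s(\tau))=r_0\exp(b\vartheta\tau)$. For $\ell\le Tn_m$, write $s_\ell=s(\ell/n_m)$ and $r_\ell=r(s_\ell)$. All estimates below are uniform in $\ell$.

*Definition of the moves.* Let $j$ be an odd integer nearest to $\vartheta m^{1/4}/(2\pi)$, and set $\xi=\exp(b\vartheta/n_m)\zeta^j$. Then
$$\xi-1=\mathrm i\,\vartheta\,n_m^{-1/2}(1+o(1)),\qquad\lambda:=\frac{\mathrm i\,|\xi-1|}{\xi-1}\to1,\qquad|\lambda|=1 .$$
Define
$$w_\ell:=\pm r_0\lambda\xi^\ell e,\qquad\Delta_\ell:=|\xi-1|\,r_\ell,\qquad t_\ell:=j\ell\pm m/4\pmod m .$$
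We have $\|w_\ell\|=r_\ell$ and $w_{\ell+1}-w_\ell=\Delta_\ell\zeta^{t_\ell}e$. Let $z\in\mathcal Y$ have entries $z_{\omega',t}=\frac{2}{m|\Omega|}\operatorname{Re}(\zeta^{-t}w_0)$. Since $\sum_t\zeta^{2t}=0$, we have $Wz=w_0$. Put $y_0=\overline{u(0)}+z$, and obtain $y_{\ell+1}$ from $y_\ell$ by adding $\Delta_\ell e$ at site $(\omega,t_\ell)$. Then $Wy_\ell=w_\ell$ for every $\ell$.

*Position of the iterates.* Since $j$ is odd and $m$ is a power of two, each site $(\omega,t)$ is visited once every $m$ moves. Its total displacement before move $\ell$ is therefore given by a Riemann sum with mesh $m/n_m=\mu$, and has length
$$\frac{|\xi-1|}{\mu}\Big(\int_0^{\ell/n_m}r(s(\tau))\,\mathrm d\tau+O(\mu)\Big)=\frac{s_\ell+o(1)}{\sqrt{\mu m}} .$$
The entries of $z$ are $O(1/m)$. It follows that
$$\max_{\omega',t}\big\|(y_\ell-\overline{u(s_\ell)})_{\omega',t}\big\|=o\big((\mu m)^{-1/2}\big). \tag{18}$$
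The operator $\overline\Pi$ is bounded in this maximum norm independently of $m$. So (11) and (18) give
$$(My_\ell)_{\omega,t_\ell}=n_m^{-1/2}\big((M_0u(s_\ell))_\omega+o(1)\big).$$

*Energy balance.* We deduce that
$$
\begin{aligned}
E(y_{\ell+1})-E(y_\ell)&=r_{\ell+1}^2-r_\ell^2+2\Delta_\ell\langle e,(My_\ell)_{\omega,t_\ell}\rangle+O(\mu\Delta_\ell^2)\\
&=\frac{\vartheta r_\ell}{n_m}\Big(2br_\ell+2\langle e,(M_0u(s_\ell))_\omega\rangle+o(1)\Big).
\end{aligned}
$$
Up to $o(1)$, the last bracket is the derivative of $\Phi(u(s))+r(s)^2$ at $s_\ell$. On the other hand, $\Delta_\ell^2=\frac{\vartheta r_\ell}{n_m}(\vartheta r_\ell+o(1))$. Inequality (17) holds with a uniform margin, so all the moves are elementary for large $m$.

*Endpoints.* Stop at the largest multiple $\ell$ of $m$ not exceeding $Tn_m$. Then $s_\ell\to h$ and, since $\zeta^{j\ell}=1$, $w_\ell\to\pm r(h)e$. The difference in (18) has $\|\cdot\|_M$-norm $o(1)$, and so does a bounded vector supported on one site. Hence
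$$E\big(y_0-[u(0),\pm r(0)e]\big)\to0,\qquad E\big(y_\ell-[u(h),\pm r(h)e]\big)\to0 .$$
Lemmas 3.5(iii) and 3.1 now give the relation in the affine case.

For general $r$, divide $[0,h]$ into $p$ equal intervals. On each interval, replace $r$ by its affine interpolant $\tilde r$, and let $\vartheta$ be $\sigma$ divided by the value of $r$ at the left endpoint. As $p\to\infty$, we have $\tilde r\to r$, $\tilde r'\to r'$ and $\vartheta\tilde r\to\sigma$ uniformly. For large $p$, (16) thus implies (17) on every interval, and the sum of the times tends to $h/\sigma$. Concatenate and pass to the limit. $\square$

**Lemma 3.8.** *Let $u\in V$ with $\|u\|=1$, and let $a\in(0,1)$. Then*
$$(u,0)\xrightarrow{T}(au,0)\qquad\text{with}\qquad T=\beta'\,\frac{1-a}{1+a}\,\|u\|_1^2 .$$

*Proof.* Let $L=(1-a)\|u\|_1$. Join $u$ to $au$ by a polygonal path made of $p$ rounds. In each round, every component $\omega$ with $u_\omega\ne0$ is moved in turn by $-(1-a)u_\omega/p$. Let $u^p(s)$, $s\in[0,L]$, be the arclength parametrization. As $p\to\infty$, it converges uniformly to $(1-(1-a)s/L)u$. By convexity, the value of $\Phi$ at this limit satisfies
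$$\big(1-(1-a)s/L\big)^2\le1-(1-a^2)s/L .$$
Given $\rho>0$, we can therefore choose $p$ so that
$$r(s)^2:=\rho^2+1-(1-a^2)s/L-\Phi(u^p(s))$$
is positive on $[0,L]$. We have $r(0)=r(L)=\rho$, and (16) holds on each segment for any $\sigma\in(0,(1-a^2)/(\beta'L))$.

Start with any $w$ of norm $\rho$. Before each segment, use Lemma 3.6 to make $w$ collinear with the direction $e$ of that segment, then apply Lemma 3.7. This gives $(u,w)\xrightarrow{L/\sigma}(au,w')$ with $\|w'\|=\rho$. Letting $\rho\to0$ and $\sigma\to(1-a^2)/(\beta'L)$ yields the claim, with $T=\beta'L^2/(1-a^2)$. $\square$

We can now prove the main result.

**Theorem 3.3.** *For every $d\ge1$, $\gamma\in(0,2)$ and $\varepsilon\in(0,1)$,*
$$\inf\frac{n^{\rm a}_\varepsilon(H)}{\kappa(H)}=\frac{2-\gamma}{\gamma\,C_d}\cdot\frac{1-\varepsilon}{1+\varepsilon},\qquad\quad\inf\frac{n^{\rm p}_\varepsilon(H)}{\kappa(H)}=\frac{2-\gamma}{\gamma}\cdot\frac{1-\varepsilon}{1+\varepsilon}.$$
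*The infima range over all dimensions, all partitions into cells of size at most $d$, and all SPD matrices $H$. Both are approached along sequences with $\kappa(H)\to\infty$.*

*Proof.* The lower bounds follow from Theorem 3.1. For the upper bounds, fix $\eta\in(0,\varepsilon/4)$ and set $a=\varepsilon-4\eta$. Take $(\Omega,V,c)$ from Lemma 3.4 and a finite $\eta$-net $\mathcal N$ of the unit sphere of $V$. Choose $\beta'>\beta$ and $\Lambda>1$ with $\exp(-\gamma\Lambda\eta/6)\le\eta$. Let $H$ be given by (12), and let $\|x_0\|_H=1$.

First perform $\lceil\eta d|\Omega|n_m\rceil$ iterations with $P=\mathbf I/(6dm|\Omega|)$. By Lemma 3.5(i), $P\in\mathcal P(H)$ and $0\preceq\gamma PH\preceq\mathbf I$. Each iteration multiplies the $\|\cdot\|_H$-norm of the component in $\widehat V^\perp$ by at most $1-\gamma\Lambda/(6d|\Omega|n_m)$, so this norm ends up at most $\eta$. Since $\|S^*\overline u\|_H=\|u\|$ on $V$, the resulting point is within distance $2\eta$ of $\theta S^*\overline u$ for some $\theta\in[0,1]$ and $u\in\mathcal N$.

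Next apply the iterations provided by Lemma 3.8 for this $u$, with tolerance $\eta$. As $\mathcal N$ is finite, one threshold on $m$ serves for all $x_0$. By linearity and nonexpansiveness, the final norm is at most $a+3\eta<\varepsilon$. By (10), this phase takes at most $\big(\beta'c|\Omega|\frac{1-a}{1+a}+\eta\big)n_m$ iterations. Shorter runs can be padded with $P=0$. Lemma 3.5(ii) then gives $\kappa(H)\to\infty$ and
$$\limsup_{m\to\infty}\frac{n^{\rm a}_\varepsilon(H)}{\kappa(H)}\le\beta'\,\frac cd\,\frac{1-a}{1+a}+2\eta. \tag{19}$$
Letting $\eta\to0$, $\beta'\to\beta$ and $c\to d/C_d$ proves the first equality.

For the second, use the construction with cells of size one, $|\Omega|=1$, $V=\mathbb R$ and $c=1$, which satisfy (10). By linearity, the same matrices serve for $u=1$ and $u=-1$. The whole sequence is then independent of $x_0$, and (19) holds for $n^{\rm p}_\varepsilon(H)$ with $c/d$ replaced by $1$. $\square$

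**Corollary 3.2.** *If $\gamma\in(0,1]$, then, over problems with cells of size at most $d$,*
$$\lim_{\kappa_0\to\infty}\ \sup_{\kappa(H)\ge\kappa_0}\frac{n^{\rm c}_\varepsilon(H)}{n^{\rm a}_\varepsilon(H)}=\frac{C_d}{2-\gamma}\cdot\frac{1+\varepsilon}{1-\varepsilon}\,\ln\frac1\varepsilon .$$

*Proof.* By Remark 2.1(ii), $n^{\rm c}_\varepsilon(H)/\kappa(H)\to\gamma^{-1}\ln(1/\varepsilon)$ as $\kappa(H)\to\infty$. Apply Theorem 3.3. $\square$

**Remark 3.1.**

(i) For diagonal metrics and $\gamma=1$, the largest asymptotic speedup in halving the error is $\frac{3\pi}{2}\ln2\approx3.27$. The corresponding value tends to $\pi$ as $\varepsilon\to1$.

(ii) The matrices (12) are very large, and their strategies use full knowledge of the problem. They establish optimality of the bounds and are not proposed as a practical method.

## 4 Application

### 4.1 Local bound for composite problems

We return to Problem (1), where $F$ may be nonconvex, and consider a point $\widehat x$ of the following kind.

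**Assumption 4.1.** *Write $R(x)=\sum_k\rho_k(x^{(k)})$. The function $F$ is $C^2$ near $\widehat x$, and there is a nonempty union of cells $\mathbb A$ such that:*

(i) *for $k\in\mathbb A$, $\rho_k$ is affine near $\widehat x^{(k)}$, with slope $-\partial_kF(\widehat x)$;*

(ii) *for $k\notin\mathbb A$, $-\partial_kF(\widehat x)$ lies in the interior of $\partial\rho_k(\widehat x^{(k)})$;*

(iii) *$H:=(\nabla^2F(\widehat x))_{\mathbb A}$ is positive definite.*

For an $\ell_1$ penalty, these are the usual conditions of strict complementarity and second-order sufficiency.

We call a matrix $B\succeq H$ a *curvature floor* if, for every $\eta\in(0,1)$, condition (3) implies
$$(A_\ell)_{\mathbb J_\ell\cap\mathbb A}\succeq(1-\eta)B_{\mathbb J_\ell\cap\mathbb A}$$
whenever $x_\ell\in\operatorname{dom}R$ is close enough to $\widehat x$. The matrix $H$ is always a curvature floor, as one sees by expanding (3) to second order along the coordinates in $\mathbb A$.

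We also allow inexact steps. We only require that $\delta_\ell=x_{\ell+1}-x_\ell$ be supported on $\mathbb J_\ell$ and satisfy
$$R(x_{\ell+1})+\langle\nabla F(x_\ell),\delta_\ell\rangle+\gamma^{-1}\|\delta_\ell\|_{A_\ell}^2\le R(x_\ell). \tag{20}$$
This is the sufficient-decrease condition of the inexact algorithm in [6], with parameter $\alpha=1/\gamma$. The exact steps (2) satisfy it by convexity of $R$.

**Theorem 4.1.** *Under Assumption 4.1, let $B$ be a curvature floor, $\kappa=\kappa(H,B)$ and $q=\min\{C_d,\sqrt\kappa\}/\kappa$. There is a vector $v\neq0$ supported on $\mathbb A$ with the following property. Fix $\underline\nu>0$ and $n\ge1$ such that $\tau:=nq/\beta\le1$. For each small $t>0$, let $x_0=\widehat x+tv,x_1,\dots,x_n$ be any iterates satisfying Assumption 2.1, (20) and $A_\ell\succeq\underline\nu\mathbf I$. Then*
$$\liminf_{t\to0}\ \frac{G(x_n)-G(\widehat x)}{G(x_0)-G(\widehat x)}\ge\Big(\frac{1-\tau}{1+\tau}\Big)^2 .$$

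*Proof.* Take $v$ from Proposition 3.1 and extend it by zero. Set
$$\widetilde R(x)=R(x)-R(\widehat x)+\langle\nabla F(\widehat x),x-\widehat x\rangle .$$
By convexity and Assumption 4.1, there is $c_0>0$ such that $\widetilde R(x)\ge c_0\sum_{k\notin\mathbb A}|x^{(k)}-\widehat x^{(k)}|$ for all $x$. Also, $\widetilde R(x_0)=0$ for small $t$. Condition (20) implies
$$\widetilde R(x_{\ell+1})+\gamma^{-1}\underline\nu\|\delta_\ell\|^2\le\widetilde R(x_\ell)+\|\nabla F(x_\ell)-\nabla F(\widehat x)\|\,\|\delta_\ell\| .$$
By induction, $\|x_\ell-\widehat x\|=O(t)$ and $\widetilde R(x_\ell)=O(t^2)$ for $\ell\le n$. In particular, the coordinates of $x_n-\widehat x$ outside $\mathbb A$ are $O(t^2)$. With $h_t=(x_n-\widehat x)^{(\mathbb A)}/t$, Taylor's formula gives
$$G(x_0)-G(\widehat x)=\tfrac{t^2}2(1+o(1)),\qquad G(x_n)-G(\widehat x)\ge\tfrac{t^2}2\big(\|h_t\|_H^2+o(1)\big). \tag{21}$$

Adding (3) and (20) yields $G(x_\ell)-G(x_{\ell+1})\ge\frac\beta2\|\delta_\ell\|^2_{A_\ell}$. Fix $\eta\in(0,1)$. For small $t$, the matrix $(1-\eta)\big((A_\ell)_{\mathbb J_\ell\cap\mathbb A}\big)^{-1}$, extended by zero, belongs to $\mathcal P(B)$. Since $\mathbb A$ is a union of cells, the Cauchy-Schwarz inequality and the choice of $v$ give
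$$\langle Hv,\delta_\ell^{(\mathbb A)}\rangle^2\le\frac q{1-\eta}\|\delta_\ell\|_{A_\ell}^2 .$$
Summing over $\ell$ and using the same inequality again,
$$t^2\langle Hv,v-h_t\rangle^2\le\frac{2\tau}{1-\eta}\big(G(x_0)-G(x_n)\big). \tag{22}$$

By (21) and monotonicity, the lower limit in the statement equals $a^2$ for some $a\in[0,1]$. Choose a sequence $t\to0$ which attains it and along which $h_t\to h$. Then $\|h\|_H\le a$ by (21). Passing to the limit in (22) and letting $\eta\to0$, we obtain
$$(1-a)^2\le\langle Hv,v-h\rangle^2\le\tau(1-a^2),$$
so $a\ge(1-\tau)/(1+\tau)$. $\square$

### 4.2 Phase retrieval

The data fidelity term of [6, Sec. 4] is, up to a constant,
$$F(x)=\tfrac12\langle x,\overline Bx\rangle-\sum_s z_s\big(|(\mathbf Tx)_s|^2+\varsigma^2\big)^{1/2},\qquad\overline B:=\operatorname{Re}(\mathbf T^*\mathbf T), \tag{23}$$
where $\mathbf T$ is a complex measurement matrix, $z_s\ge0$ and $\varsigma>0$. We take for $R$ a weighted $\ell_1$ penalty with nonnegative weights. In [6], metrics are obtained by discarding the curvature of the second term of (23). We first observe that nothing is lost by doing so.

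**Proposition 4.1.** *For this problem, at any point and on any block $\mathbb J$, an SPD matrix $A$ satisfies (3) if and only if $A\succeq\overline B_{\mathbb J}$.*

*Proof.* The second term of (23), with its sign, is concave and globally Lipschitz. Hence
$$F(x+\delta)-F(x)-\langle\nabla F(x),\delta\rangle=\tfrac12\|\delta\|_{\overline B}^2-\psi(\delta),\qquad0\le\psi(\delta)\le c_1\|\delta\|,$$
for some constant $c_1$. Sufficiency follows from $\psi\ge0$. For necessity, replace $\delta$ by $s\delta$ in (3), divide by $s^2$ and let $s\to\infty$. $\square$

**Corollary 4.1.** *Consider this problem with diagonal metrics. Let $\widehat x$ satisfy Assumption 4.1, and let $\kappa=\kappa(H,\overline B_{\mathbb A})$.*

(i) *Let $\underline\nu>0$, $\varepsilon\in(0,1)$ and $n<\frac2\pi\,\beta\,\frac{1-\varepsilon}{1+\varepsilon}\,\kappa$. There are starting points arbitrarily close to $\widehat x$ from which every run satisfying Assumption 2.1, (20) and $A_\ell\succeq\underline\nu\mathbf I$ has*
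$$G(x_n)-G(\widehat x)>\varepsilon^2\big(G(x_0)-G(\widehat x)\big).$$

(ii) *For every $\kappa'>\kappa$, there is a constant diagonal majorant metric for which (2), with full updates and $\gamma=1$, converges locally to $\widehat x$ with asymptotic linear factor at most $1-1/\kappa'$.*

*Proof.* (i) By concavity of the second term of (23), $\overline B_{\mathbb A}\succeq H$. By Proposition 4.1, $\overline B_{\mathbb A}$ is a curvature floor. Theorem 4.1 applies with $q\le\pi/(2\kappa)$, and the bound on $n$ gives $(1-\tau)/(1+\tau)>\varepsilon$.

(ii) Multiplying an optimal metric by $\kappa'/\kappa$, we get a diagonal $A'$ with $\overline B_{\mathbb A}\prec A'\preceq\kappa'H$. Complete it outside $\mathbb A$ with large diagonal entries. By the Schur complement criterion, the resulting matrix dominates $\overline B$, so it is admissible.

Near $\widehat x$, Assumption 4.1(ii) implies that each step sets the coordinates outside $\mathbb A$ to those of $\widehat x$. On $\mathbb A$, the step is
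$$x^{(\mathbb A)}\mapsto x^{(\mathbb A)}-(A')^{-1}\big(\nabla F(x)-\nabla F(\widehat x)\big)^{(\mathbb A)} .$$
Its Jacobian in $x^{(\mathbb A)}$ at $\widehat x$ is $\mathbf I-(A')^{-1}H$, whose $\|\cdot\|_H$-norm is at most $1-1/\kappa'$. $\square$

**Remark 4.1.**

(i) The experiment in [6] also fixes some coordinates at zero and penalizes others quadratically, with $\gamma=1.9$. Fixed coordinates can be deleted. A separable quadratic penalty with Hessian $D\succeq0$ can be moved into $F$. Exact steps with metric $A_\ell$ then become exact steps with metric $A_\ell+\gamma D_{\mathbb J_\ell}$, which is a majorant when $\gamma\ge1$. Thus Corollary 4.1(i) applies to that model, with $\overline B+D$ in place of $\overline B$, at any point where the rewritten problem satisfies Assumption 4.1.

(ii) The results of this section are local. They do not limit the gain from following the changing curvature of a nonquadratic function far from its minimizers. The comparison is also with the best constant metric for $\widehat x$, which may be better than the explicit metric constructed in [6].
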